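Claude

*Autonomous unpublished manuscript*

Article

# Estimating the Information Source from the Last Uninfected Nodes under Decaying Diffusion Rates

**Abstract:** Once a rumor has reached every node of a network, a snapshot says nothing about its source. We ask how many nodes must still be uninfected for the source to be found. We use the model of Woo and Choi, in which a node at graph distance $h$ from the source transmits at rate $\lambda_0/p^h$. On a random $d$-regular graph with $n$ nodes, for fixed $d\ge3$ and $p>1$, we show that a constant number is enough. Let $K=d-1+(d-2)/(p-1)$. If $k$ nodes are uninfected and $K<k=o(n)$, an estimator that does not know $p$ finds the exact source with probability tending to one. The constant is best possible: for each fixed $k<K$, every estimator fails along some sequence of network sizes. More generally, suppose that $k=o(n)$ and that only a random sample of the uninfected nodes is observed. The required sample size is $K\log n/\log(n/k)$ times an explicit factor that oscillates between $1/(d-1)$ and $1$. Away from the jumps of this factor, we prove that this threshold is sharp, and below it we determine the size of the smallest confidence set up to a factor $n^{o(1)}$.

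**Keywords:** information source detection; decaying diffusion rate; random regular graph; sharp threshold; confidence set

## 1. Introduction

A rumor or a computer virus is often investigated only after it has spread almost everywhere. The theory of source estimation, however, mostly concerns infinite trees, where the infected nodes are always a negligible part of the network. For a constant diffusion rate on a regular tree, Shah and Zaman [1,2] showed that the limiting detection probability of the Maximum Likelihood Estimator (MLE) is below $0.31$. Woo and Choi [3] let the rate fall by a factor $p$ with each step away from the source. They obtained limiting detection probability one on the $d$-regular tree for $p\ge d-1$, and they studied graphs with cycles by simulation.

On a finite network, their model raises another question. Near the end of the diffusion, the infected subgraph is almost the whole network, so its center seems to be of little use. But the decay also affects which nodes are reached last, since it slows the edges far from the source. *How many uninfected nodes are needed to identify the source?* We call an observed uninfected node a *witness*, and we answer the question on random $d$-regular graphs with $n$ nodes, for fixed $d\ge3$ and $p>1$.

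Our contributions are as follows.

- First, we show that the source can be found exactly whenever the number $k$ of uninfected nodes satisfies $K<k=o(n)$, where $K=d-1+(d-2)/(p-1)$. The estimator returns the node with the largest total distance to the witnesses. It runs in $O(n\log n)$ time and does not use $p$. For example, if $d=3$ and $p=3$, the last three uninfected nodes identify the source.
- Second, we prove a converse for all estimators, including the MLE with known $p$. It shows that $K$ cannot be lowered. For fixed $k$ with $K/(d-1)<k<K$, the optimal detection probability has lower limit $0$ and upper limit $1$ as $n$ grows.
- Third, for any $k=o(n)$, we find the number $m^*$ of randomly sampled witnesses needed. With $m<m^*$ witnesses, the smallest confidence set has $n^{1-m/m^*+o(1)}$ nodes. Both statements hold away from the jumps of $m^*$, and at the jumps we give upper and lower bounds.

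Section 2 reviews earlier work, and Section 3 defines the model and the estimator. Section 4 states the results, which are proved in Section 5. Section 6 gives numerical values, Section 7 discusses limitations, and Section 8 concludes. The lemmas are proved in Appendix A.

## 2. Related Work

We group the closest work into three categories. A recent survey is [4].

(i) **Source estimation from a snapshot.** Shah and Zaman [1,2] introduced the rumor center for the Susceptible-Infected (SI) model on trees. For the independent cascade model, Berenbrink et al. [5] found detection thresholds on trees. Zhu and Ying [6] proved exact recovery on Erdős–Rényi graphs during an initial part of the diffusion, and impossibility once all nodes are infected. The idea that uninfected nodes exonerate nearby candidates appears in Prakash et al. [7].

(ii) **Decaying rates.** Aldous and Shields [8] studied growth on the binary tree with geometrically decreasing rates. Woo and Choi [3] posed the source estimation problem for such rates and named the analysis of random graphs as future work. We use their simple exponential decay, but none of their theorems.

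(iii) **Sensors and distances in random graphs.** Pinto et al. [9] locate a source from sensors that record arrival times. A noiseless version of this problem is the metric dimension, studied for random graphs in [10,11]. Our proofs adapt the method of Bollobás and Fernandez de la Vega [12], who bounded the diameter of random regular graphs by growing two balls until they meet. The role of nodes whose incident edges are all slow is familiar from constant-rate first passage percolation [13].

We know of no earlier result that recovers the source of a random diffusion on a random graph from a bounded number of uninfected nodes.

## 3. Model and Estimator

Fix $d\ge3$ and $p>1$, and write $b=d-1$. Let $G$ be a uniformly random simple $d$-regular graph on $n$ nodes, where $dn$ is even. The source $v^*$ is a uniformly random node, and $D(x)=\operatorname{dist}(v^*,x)$. Logarithms without a base are natural, and "w.h.p." means with probability tending to one as $n\to\infty$. The graph is connected w.h.p., and we ignore the contrary event.

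The information follows the SI model, and an infected node $y$ transmits to each neighbor at rate $\lambda_0/p^{D(y)}$. We take $\lambda_0=1$, which only fixes the unit of time. The delay from $y$ to a neighbor $x$ is then $p^{D(y)}E_{yx}$, where the $E_{yx}$ are independent exponential variables of mean one. The infection time $T(x)$ is the least total delay of a path from $v^*$ to $x$.

The snapshot is taken when $n-k$ nodes are infected, where $1\le k=o(n)$. Let $U$ be the set of the $k$ uninfected nodes. We observe $G$ and witnesses $X=(X_1,\dots,X_m)$ drawn uniformly without replacement from $U$. Throughout,

$$1\le m\le\min\{k,\lceil\log n\rceil\}.$$

When $m=k$, the witnesses determine the whole snapshot. We will see that more than $\lceil\log n\rceil$ witnesses are never needed.

**Farthest Node Estimator.** We use

$$\hat v=\arg\max_{u}S(u),\qquad S(u)=\sum_{i=1}^m\operatorname{dist}(u,X_i).\tag{1}$$

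It is computed by one breadth-first search from each witness, in total time $O(mn)$. Since the source is uniform, the MLE maximizes the detection probability. It therefore succeeds w.h.p. whenever $\hat v$ does.

## 4. Main Results

Define

$$\Lambda=\log\frac nk,\qquad K=\frac{pb-1}{p-1}=d-1+\frac{d-2}{p-1},\qquad a(h)=\frac{d\,b^h}{(d-2)n}.\tag{2}$$

Note that $\Lambda\to\infty$ and $K>b$. Let $z$ be the real solution of $a(z)=\Lambda/K$, and put

$$h_0=\lceil z\rceil,\qquad\varphi=h_0-z,\qquad m^*=\frac{\log n}{a(h_0)}=\frac{K}{b^{\varphi}}\cdot\frac{\log n}{\log(n/k)}.\tag{3}$$

The following heuristic explains these quantities. A fraction of about $e^{-a(h)}$ of the nodes lie farther than $h$ from the source. Such a node stays uninfected until time $t$ with probability about $e^{-dtp^{-h}}$. Deeper layers are thus smaller but slower, and at the time of the snapshot the best compromise is $h=h_0$. Each witness then excludes all but a fraction $e^{-a(h_0)}$ of the candidates.

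### 4.1. Upper and Lower Bounds

When $z$ is close to an integer, two layers compete. To cover this case, fix $\varepsilon\in(0,1/2)$ and let

$$h_\pm=\lceil z\pm\varepsilon\rceil,\qquad a_\pm=a(h_\pm).$$

Then $h_-\le h_0\le h_+\le h_-+1$, and all three are equal if $\varepsilon<\varphi<1-\varepsilon$.

**Theorem 1.** *W.h.p., at most $n^{1+\varepsilon}e^{-ma_-}$ nodes $u\ne v^*$ satisfy $S(u)\ge S(v^*)$. In particular, if $ma_->(1+\varepsilon)\log n$, then $\hat v=v^*$ w.h.p.*

The next result shows that no other method does much better, even if it knows $p$ and $k$.

**Theorem 2.** *Any list of at most $n^{1-\varepsilon}e^{-ma_+}$ nodes computed from $G$, $X$, $p$ and $k$ contains $v^*$ with probability tending to zero.*

### 4.2. The Number of Witnesses Needed

**Corollary 1.** *Suppose that $\varphi$ stays bounded away from $0$ and $1$, and fix $\eta>0$.*

*(a) If $m\ge(1+\eta)m^*$, then $\hat v=v^*$ w.h.p.*

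*(b) If $m\le(1-\eta)m^*$, then every estimator has detection probability tending to zero. The list size needed to contain $v^*$ with any fixed probability in $(0,1)$ is $n^{1-m/m^*+o(1)}$.*

For the whole snapshot, we obtain a statement with no condition on $\varphi$.

**Corollary 2.** *Suppose that the whole snapshot is observed, and let $\pi_n$ be the detection probability of the MLE.*

*(a) If $K<k=o(n)$, then $\hat v$ with $m=\min\{k,\lceil\log n\rceil\}$ equals $v^*$ w.h.p. Hence $\pi_n\to1$.*

*(b) If $k<K$ is fixed, then $\liminf\pi_n=0$. Moreover, $\pi_n\to0$ if $k<K/b$, and $\limsup\pi_n=1$ if $k>K/b$.*

It is useful to compare witnesses with sensors placed before the diffusion. Even if $j$ sensors report their exact distances to the source, there are only $(O(\log n))^j$ possible reports. At least $(1-o(1))\log n/\log\log n$ sensors are therefore needed. A constant number of witnesses suffices because the diffusion itself selects them at an unusually large distance from the source.

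## 5. Proof of Results

We first state five lemmas and then derive the theorems. The lemmas are proved in Appendix A.

### 5.1. Preliminaries

Fix $\delta\in(0,1/4)$, to be chosen small. We write $c$ for positive constants that depend only on $d,p,\varepsilon$, and $C$ for constants that may also depend on $\delta$. We assume that $n$ is large. By symmetry, $v^*$ may be treated as fixed in the lemmas.

We use the configuration model, in which each node has $d$ numbered half-edges and all half-edges are paired uniformly at random. Conditioned on being simple, the result has the law of $G$. It is simple with probability bounded away from zero [14], so upper bounds on probabilities transfer to $G$ at the cost of a constant factor. By [12], the diameter of $G$ is w.h.p. at most $\log_b(n\log n)+O(1)$. Set

$$M=\lceil\sqrt{\log n}\,\rceil,\qquad\bar h=\lceil\log_b(n\log n)\rceil+C_0,$$

where the integer $C_0=C_0(d)$ is large enough that $\bar h$ exceeds this diameter bound and $a(\bar h)\ge2d\log n$. Note that $b^M=n^{o(1)}$, while $b^M$ and $p^M$ exceed every fixed power of $\log n$.

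**The time of the snapshot.** Let

$$t^*=\frac{p^{h_0}(\Lambda-a(h_0))}{d},\qquad f(h)=a(h)+dt^*p^{-h},$$

and let $\rho(h)$ be the distance from the integer $h$ to the set $\{h_-,h_+\}$.

**Lemma 1.** *We have $t^*p^{-h_0}\ge c\Lambda$, and $f(h)\ge\Lambda(1+c\rho(h))$ for every integer $h$.*

**Lemma 2.** *W.h.p., every $x\in U$ has $T(x)>(1-\delta)t^*$.*

Let $\mathcal E$ be the event that the conclusion of Lemma 2 holds and that all $E_{yx}\le2\log n$. It holds w.h.p.

**Distances.** For a half-edge $e$ at a node $x\ne v^*$, let $H(e)$ be the distance in $G-x$ from $v^*$ to the neighbor of $x$ along $e$. Then $D(x)=1+\min_eH(e)$.

Let $B(x,r)$ be the subgraph induced by the nodes within distance $r$ of $x$. Call $x$ *ordinary* if $B(x,4M)$ is a tree and $D(x)>4M$. Call a tuple of nodes *scattered* if its nodes are ordinary and their pairwise distances exceed $2M$. Let $\mathcal G_0$ be the event that:

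- the graph is simple and has diameter at most $\bar h$;
- $B(v^*,4M)$ is a tree, and no ball of radius $M$ contains two cycles;
- at most $b^{9M}$ nodes are not ordinary.

Exposing a ball of radius $r\le4M$ takes $O(b^r)$ pairings, each of which closes a cycle with probability $O(b^r/n)$. The ball therefore has a cycle with probability $O(b^{2r}/n)$, and two cycles with probability $O(b^{4r}/n^2)$. By Markov's inequality, $G$ satisfies $\mathcal G_0$ w.h.p.

**Lemma 3.** *Fix nodes $x_1,\dots,x_j$ with $1\le j\le\lceil\log n\rceil$, and an integer $h_e\in[0,\bar h]$ for each half-edge $e$ at these nodes. Let $\mathcal H$ be the event that $\mathcal G_0$ holds, the tuple is scattered, and $H(e)\ge h_e$ for all $e$. Then*

$$\mathbb P(\mathcal H)\le C^j\exp\Big(-\frac1d\sum_ea(h_e)\Big).\tag{4}$$

*Also fix a node $u\ne v^*$ and positive integers $y_1,\dots,y_j$ with sum $y$. Let $\mu_i$ be the least $h_e$ at $x_i$. If we add to $\mathcal H$ the conditions*

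$$\operatorname{dist}(u,x_i)\ge\max\{\mu_i,h_-\}+y_i\qquad(1\le i\le j),\tag{5}$$

*then the bound (4) can be multiplied by*

$$\Psi(y)=e^{-ya_-}+n^{-1+o(1)}e^{-ya_-/(2d^2)}.$$

Let $\mathcal G$ be the event that $\mathcal G_0$ holds and $H(e)<\bar h$ for every half-edge at an ordinary node. Apply (4) with $j=1$, one $h_e$ equal to $\bar h$ and the others equal to zero. The resulting bound is $Cn^{-2}$, so a union bound shows that $\mathcal G$ holds w.h.p.

**Survival.** The next lemma concerns only the randomness of the delays.

**Lemma 4.** *Condition on $(G,v^*)$ satisfying $\mathcal G$. For scattered $x_1,\dots,x_j$,*

$$\mathbb P(\mathcal E,\ x_1,\dots,x_j\in U\mid G,v^*)\le C^j\exp\Big(-(1-3\delta)t^*\sum_ep^{-H(e)}\Big),\tag{6}$$

*where $e$ runs over the half-edges at these nodes. If $k<\sqrt n$, the following also hold.*

*(i) For every node $x$, we have $\mathbb P(\mathcal E,\ x\in U\mid G,v^*)\le Cn^{-c}$.*

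*(ii) If $x\ne x'$ are ordinary and within distance $2M$, then $\mathbb P(\mathcal E,\ x,x'\in U\mid G,v^*)$ is at most $Cn^{-c}$ times the bound (6) for $x$ alone.*

We now combine these estimates. Let $I\subseteq\{1,\dots,m\}$ have $j\ge1$ elements, and write $X_I=(X_i)_{i\in I}$. Given $U$, the probability that $X_I$ equals a specified tuple is at most

$$\frac1{k(k-1)\cdots(k-j+1)}\le\Big(\frac Ck\Big)^j.\tag{7}$$

Multiply (4), (6) and (7), and sum over the at most $n^j=k^je^{j\Lambda}$ tuples. By Lemma 1, for any prescribed values $h_e$ on the half-edges at $X_I$,

$$\begin{aligned}&\mathbb P\big(\mathcal G,\ \mathcal E,\ X_I\text{ scattered},\ H(e)=h_e\text{ for all }e\big)\\&\qquad\le C^j\exp\Big(j\Lambda-\frac{1-3\delta}d\sum_ef(h_e)\Big)\le C^j\exp\Big(3\delta j\Lambda-c\Lambda\sum_e\rho(h_e)\Big).\end{aligned}\tag{8}$$

If the conditions (5) are also imposed on $X_I$, the bound gains the factor $\Psi(y)$. Since $\Lambda\to\infty$, the sum of (8) over all $(h_e)$ is at most $C^je^{3\delta j\Lambda}$.

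For an ordinary node $x$, define its *defect* as $w(x)=\sum_{e\text{ at }x}\rho(H(e))$.

**Lemma 5.** *If $\delta$ is small enough, then w.h.p. $X$ is scattered and $\sum_{i=1}^mw(X_i)\le\delta m$.*

### 5.2. Proof of Theorem 1

Work on the event that $\mathcal G$, $\mathcal E$ and the conclusion of Lemma 5 hold. For $u\ne v^*$, define the nonnegative integers

$$Y_i(u)=\big(\operatorname{dist}(u,X_i)-\max\{D(X_i)-1,\ h_-\}\big)_+.$$

Since $D(X_i)-1$ is the least $H(e)$ at $X_i$, the maximum here is at most $D(X_i)-1+w(X_i)$. Summing over $i$ gives

$$\sum_iY_i(u)\ge S(u)-S(v^*)+(1-\delta)m.$$

Put $y=\lceil(1-\delta)m\rceil$. If $S(u)\ge S(v^*)$, there are integers $0\le y_i\le Y_i(u)$ with sum $y$. The witnesses indexed by $I=\{i:y_i\ge1\}$ then satisfy (5) with $h_e=H(e)$.

There are at most $4^m$ possible vectors $(y_i)$. Let $R$ be the number of nodes $u\ne v^*$ with $S(u)\ge S(v^*)$. By (8), its expectation on our event is at most

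$$n\,C^me^{3\delta m\Lambda}\,\Psi(y)\le ne^{-(1-\varepsilon/4)ma_-}+n^{o(1)}e^{-ma_-/(4d^2)}.\tag{9}$$

The inequality holds for small $\delta$, because $a_-\ge\Lambda/(K\sqrt b)$ and $\Lambda\to\infty$.

If $ma_-\ge(1+\varepsilon/2)\log n$, then (9) tends to zero, so $R=0$ w.h.p. Otherwise, (9) is at most $n^{1+\varepsilon/2}e^{-ma_-}+n^{o(1)}$, while $n^{1+\varepsilon}e^{-ma_-}\ge n^{\varepsilon/2}$. Markov's inequality then gives $R\le n^{1+\varepsilon}e^{-ma_-}$ w.h.p. This completes the proof of Theorem 1.

### 5.3. Proof of Theorem 2

We may assume that $ma_+\le\log n$, since the list is otherwise empty. As $a_+\ge\Lambda/K$, this gives $m\Lambda\le K\log n$. By conditioning on any internal randomness, we may also assume that the list is a function $\mathcal L(G,X)$.

Call an $m$-tuple $\mathbf x$ *plausible* for $(G,v)$ if, with $v$ as the source, $\mathcal G$ holds and $\mathbf x$ satisfies the conclusion of Lemma 5. At most $\delta m$ of its $dm$ half-edges then have $H(e)>h_+$. Since $f(h_+)\ge\Lambda$,

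$$t^*\sum_ep^{-H(e)}\ge(1-\delta)m\,dt^*p^{-h_+}\ge(1-\delta)m(\Lambda-a_+).$$

By (6) and (7), every plausible tuple therefore satisfies

$$\mathbb P(\mathcal E,\ X=\mathbf x\mid G,\ v^*=v)\le\Big(\frac Ck\Big)^me^{-m(\Lambda-a_+)+4\delta m\Lambda}\le n^{-m}e^{ma_+}n^{5\delta K}.$$

W.h.p., $\mathcal E$ holds and $X$ is plausible for $(G,v^*)$. Sum the last bound over the at most $n^m$ tuples $\mathbf x$ and over the nodes $v\in\mathcal L(G,\mathbf x)$ for which $\mathbf x$ is plausible. Each such $v$ has prior probability $1/n$, so

$$\mathbb P\big(v^*\in\mathcal L(G,X)\big)\le o(1)+\frac{n^{1-\varepsilon}e^{-ma_+}}n\,e^{ma_+}n^{5\delta K}=o(1)+n^{5\delta K-\varepsilon}.$$

Taking $\delta<\varepsilon/(5K)$ completes the proof of Theorem 2.

### 5.4. Proof of Corollaries 1 and 2

Under the assumption of Corollary 1, every small $\varepsilon$ gives $a_-=a_+=(\log n)/m^*$. The bounds in Theorems 1 and 2 become $n^{1-m/m^*\pm\varepsilon}$, and Corollary 1 follows.

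For Corollary 2(a), we use $a_-\ge b^{-\varepsilon}\Lambda/K$. If $k\le\lceil\log n\rceil$, then $\Lambda\sim\log n$ and $m\ge\lfloor K\rfloor+1>K$. If $k>\lceil\log n\rceil$, then $m\Lambda/\log n\to\infty$. In both cases, $ma_->(1+\varepsilon)\log n$ for small $\varepsilon$, and Theorem 1 applies.

For part (b), take $m=k$. If $k<K/b$, then $a_+\le b^{1+\varepsilon}\Lambda/K$ gives $ka_+\le(1-\varepsilon)\log n$ for small $\varepsilon$, and Theorem 2 applies. Finally, $z\to\infty$ with increments tending to zero. Hence every $\varphi_0\in(0,1)$ is a subsequential limit of $\varphi$, and $m^*\to Kb^{-\varphi_0}$ along that subsequence. These limits fill the interval $(K/b,K)$, so Corollary 1 gives the remaining claims.

## 6. Numerical Results

Table 1 evaluates the constants in Corollary 2. The entries come from (2), and no simulation is involved.

**Table 1.** The pair $(K/b,\ K)$. For fixed $k$, detection fails w.h.p. below the first value and succeeds w.h.p. above the second.

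| | $p=1.25$ | $p=1.5$ | $p=2$ | $p=3$ |
|---|---|---|---|---|
| $d=3$ | (3, 6) | (2, 4) | (1.5, 3) | (1.25, 2.5) |
| $d=4$ | (3.67, 11) | (2.33, 7) | (1.67, 5) | (1.33, 4) |
| $d=6$ | (4.2, 21) | (2.6, 13) | (1.8, 9) | (1.4, 7) |

For $d=3$ and $p=3$, three uninfected nodes suffice for all large $n$, and one does not. Two suffice along sequences on which $\varphi$ converges to a limit in $(\log_21.25,\,1)$, and they fail if the limit lies in $(0,\,\log_21.25)$. In general, $K/b\to\infty$ as $p\downarrow1$, so no fixed number of witnesses works for all decay parameters.

## 7. Discussion

The value $p=d-1$, which appears in the tree result of [3], is not a transition point for this problem. Every $p>1$ allows exact detection from a bounded number of witnesses, and $p$ determines only how many are needed.

Our results have three limitations. First, they concern the late stage $k=o(n)$. They do not settle the boundary values $k=K$ and $k=K/b$ completely, or the threshold when $\varphi$ tends to $0$ or $1$. Second, the rate depends on the graph distance from the source. One could instead use the number of hops that the message has actually traveled. The two rules agree on trees but differ on graphs with cycles, and we do not treat the second. Third, we use regularity. In a sparse Erdős–Rényi graph, we expect the last uninfected nodes to lie on long dangling paths whose location hardly depends on the source. A bounded number of witnesses should then be insufficient, but we have not proved this.

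## 8. Conclusions

We studied the end of a diffusion with exponentially decaying rates on a random regular graph. When $k=o(n)$ nodes remain uninfected, the source can be recovered w.h.p. as long as $k>d-1+(d-2)/(p-1)$, and this constant cannot be lowered. Away from the jumps of the threshold, ranking nodes by their total distance to the witnesses attains both the optimal sample size and the optimal exponent of the confidence set.

## Appendix A. Proof of Lemmas

### Appendix A.1. Proof of Lemma 1

The first claim follows from $a(h_0)<b\Lambda/K$ and $b<K$. For the second, let $g(h)=p^h(\Lambda-a(h))$. Then

$$g(h+1)-g(h)=(pb-1)\,p^h\,(a(z)-a(h)).$$

So $g$ is maximized over the integers at $h_0$, and $f(h)-\Lambda=p^{-h}(g(h_0)-g(h))\ge0$. Since $h_--1<z-\varepsilon$ and $h_+\ge z+\varepsilon$, the same identity gives

$$f(h_--1)-\Lambda\ge(p-1)(1-b^{-\varepsilon})\Lambda,\qquad f(h_++1)-\Lambda\ge(1-1/p)(b^\varepsilon-1)\Lambda.$$

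The function $f$ is convex and $f(h_0)=\Lambda$, so these bounds extend linearly to all $h$ outside $\{h_-,h_+\}$. This proves Lemma 1.

### Appendix A.2. Proof of Lemma 2

Write $a_0=a(h_0)$, and let $Z$ be the number of nodes with $D(x)>h_0$. Fix $\eta>0$ small enough that $(1+\eta)b/K\le1-3\eta$. We first show that w.h.p.

$$Z\ge ne^{-(1+2\eta)a_0}.\tag{A1}$$

Let $r=\lfloor(1-\eta)\log_bn\rfloor$. In the configuration model, pair all half-edges at nodes within distance less than $r$ of $v^*$. Call a node *touched* once it has been reached. At most $db^r$ unpaired half-edges now belong to touched nodes.

Draw $s=\lceil e^{(1+\eta)a_0}\rceil\le2n^{1-3\eta}$ independent uniform nodes, and run a trial for each in turn. The trial for $x$ fails if $x$ is already touched. Otherwise, we explore from $x$ to radius $h_0-r$, and we stop with failure if a pairing reaches a touched node. A successful trial shows that $B(x,h_0-r)$ and $B(v^*,r)$ are disjoint, so $D(x)>h_0$.

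Each trial makes at most $J=db^{h_0-r}/(d-2)=O(n^\eta\log n)$ pairings, and $sJ=o(b^r)$. Hence only $o(n)$ nodes are ever touched, and each pairing fails with conditional probability at most $(1+o(1))b^r/n$. Since $Jb^r/n=a_0\to\infty$, each trial succeeds with conditional probability at least $e^{-(1+o(1))a_0}$. Some trial therefore succeeds w.h.p.

On the other hand, the sampled nodes are independent of the graph. If (A1) fails, they include a node with $D(x)>h_0$ with probability at most $se^{-(1+2\eta)a_0}\to0$. This proves (A1).

Now condition on $G$. If $D(x)>h_0$, then every neighbor $y$ of $x$ has $D(y)\ge h_0$, so $T(x)\ge p^{h_0}\min_yE_{yx}$. These lower bounds are independent for different $x$. Each exceeds $(1-\delta)t^*$ with probability $e^{-(1-\delta)(\Lambda-a_0)}$. Under (A1), the number that do so is binomial with mean at least

$$k\exp\big(\delta(\Lambda-a_0)-2\eta a_0\big).$$

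For small $\eta$, this mean divided by $k$ tends to infinity. So w.h.p. more than $k$ nodes are uninfected at time $(1-\delta)t^*$, which proves Lemma 2.

### Appendix A.3. Proof of Lemma 3

We begin with an estimate for the configuration model.

**Claim.** *Suppose that part of the pairing has been exposed, and that $n^{o(1)}$ nodes, including the ends of all exposed edges, are declared touched. Let $\mathcal A$ and $\mathcal B$ be disjoint sets of unpaired half-edges at touched nodes. Assign to some pairs $(\alpha,\beta)\in\mathcal A\times\mathcal B$ an integer $\ell(\alpha,\beta)$, uniformly equal to $(1+o(1))\log_bn$, and the weight $a(\ell(\alpha,\beta))/d^2$. Give the other pairs weight zero. Assume that every row sum and column sum of the weights is at most $\log^{-4}n$, and that the total weight is $W=O(\log^2n)$. Then, except with conditional probability at most $3e^{-W}$, some assigned pair is joined by a path of length at most $\ell(\alpha,\beta)$ whose interior nodes are untouched.*

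*Proof of the Claim.* The half-edges of $\mathcal A\cup\mathcal B$ form generation $0$. When we pair a half-edge with one at an untouched node, that node becomes touched, and its other $b$ half-edges are the children of the first. If the partner is at a touched node, we call the step a *collision*, and there are no children.

Let $r=\lfloor\frac12\log_bn\rfloor$. First pair all descendants of $\mathcal A$ in generations below $r$. Then pair all descendants of $\mathcal B$ in generations below $\max\ell-r$. Half-edges that are already paired are skipped.

There are at most $n^{1/2+o(1)}$ steps, and each is a collision with conditional probability at most $n^{-1/2+o(1)}$. Call a collision *early* if either of its half-edges has generation at most $\frac15\log_bn$. There are at most $n^{1/5+o(1)}$ such half-edges, so the conditional probabilities of early collisions sum to at most $n^{-3/10+o(1)}$.

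If the conditional probabilities of successive events always sum to at most $\nu$, then the Chernoff argument bounds the probability that at least $i\ge\nu$ of them occur by $(\exp(1)\,\nu/i)^i$. Hence, except with probability $\exp(-\log^3n)$, there are at most $\log^3n$ early collisions and at most $n^{1/10}$ collisions in all.

A *test* for $(\alpha,\beta)$ consists of a potential descendant $\alpha'$ of $\alpha$ in generation $r$ and a potential descendant $\beta'$ of $\beta$ in a generation below $\ell(\alpha,\beta)-r$. Pairing $\alpha'$ with $\beta'$ produces a path of the required kind. The number of tests for $(\alpha,\beta)$ is

$$\frac{b^{\ell}-b^r}{d-2}=\big(1-n^{-1/2+o(1)}\big)\,dn\cdot\frac{a(\ell)}{d^2}.$$

A test is *carried out* if we reveal the partner of $\beta'$ while $\alpha'$ exists and is unpaired. This happens unless $\alpha'$, $\beta'$ or one of their ancestors takes part in a collision. A half-edge of generation $g$ can spoil at most $b^{-g}\,dn\log^{-4}n$ tests in this way. Under the bounds on collisions, at least $dn(W-o(1))$ tests are therefore carried out.

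Let $q_i$ be the number of tests carried out at step $i$, divided by $dn$. Given the past, one of these tests produces a path with probability at least $q_i$. So the indicator that no test has yet produced a path, multiplied by $\exp(q_1+\dots+q_i)$, is a supermartingale. The probability that no path is produced is thus at most $e^{-W+o(1)}+\exp(-\log^3n)\le3e^{-W}$. This proves the Claim.

*Proof of (4).* Call $v^*,x_1,\dots,x_j$ the centers. Pair all half-edges at nodes within distance less than $M$ of a center, and let $\Gamma$ be the exposed graph. On $\mathcal H$, each $x_i$ lies in its own component of $\Gamma$, which is a full tree of depth $M$, and the component of $v^*$ is a tree. Condition on such a $\Gamma$, and declare its nodes touched.

Let $\mathcal B$ consist of the unpaired half-edges in the components of the $x_i$, and let $\mathcal A$ consist of the other unpaired half-edges in $\Gamma$. Exactly $b^M$ members of $\mathcal B$ lie beyond each half-edge $e$ at $x_i$. Write $|\alpha|_v$ for the distance in $\Gamma$ from a node $v$ to the node of $\alpha$, which may be infinite. Then

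$$\sum_{\alpha\in\mathcal A}b^{-|\alpha|_{v^*}}=d.\tag{A2}$$

Indeed, this holds for an isolated node, and attaching a leaf replaces one term by $b$ terms that are each $b$ times smaller.

If $h_e\ge\log_bn$, $|\alpha|_{v^*}<\infty$ and $\beta$ lies beyond $e$, assign

$$\ell(\alpha,\beta)=h_e-M-|\alpha|_{v^*}.\tag{A3}$$

A path as in the Claim would give $H(e)\le h_e-1$, so none exists on $\mathcal H$. By (A2), the pairs belonging to $e$ have total weight $a(h_e)/d$. Each remaining $e$ has $a(h_e)\le3$, so omitting it costs only a constant factor.

We check the assumptions of the Claim. Every assigned length lies between $\log_bn-4M$ and $\bar h-2M$, so every weight is $O(b^{-2M}\log n)$. Also $|\mathcal A|=O(b^M)$ and $|\mathcal B|=O(b^M\log n)$. The row and column sums are thus $O(b^{-M}\log^2n)$, and $W=O(\log^2n)$. The Claim now gives (4).

*Adding the conditions (5).* Put $g_i=\max\{\mu_i,h_-\}+y_i-1$. Then $g_i\ge\mu_i$ and

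$$a(g_i)\ge b^{y_i-1}a_-\ge y_ia_-.$$

By the diameter bound, we may assume that $g_i<\bar h$. Repeat the construction with $u$ as an additional center. On the event in question, $u$ is far from every $x_i$, so their components are as before. The component of $v^*$ lies in $B(v^*,3M)$ and is still a tree, so (A2) holds. The component of $u$ has at most one cycle.

If $|\alpha|_u<\infty$ and $\beta$ is in the component of $x_i$, then (5) forbids paths of length at most

$$g_i-M-|\alpha|_u.\tag{A4}$$

Assign to each pair the larger of the applicable values (A3) and (A4). The assumptions of the Claim hold as before. There are two cases.

*Case 1: the component of $u$ is a tree that does not contain $v^*$.* The identity (A2) also holds for $u$. The total weight thus increases by $\sum_ia(g_i)\ge ya_-$.

*Case 2: the component of $u$ contains $v^*$ or a cycle.* This event is determined by $\Gamma$ and has probability $O(b^{2M}/n)=n^{-1+o(1)}$. Since $d\ge3$, some edge at $u$ cuts off from $\Gamma$ a tree that contains neither $u$ nor $v^*$. The unpaired half-edges of this tree satisfy

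$$\sum_\alpha b^{-|\alpha|_u}=1,\qquad|\alpha|_{v^*}\ge|\alpha|_u+1.$$

For each $i$, choose $e$ at $x_i$ with $h_e=\mu_i$. For these $\alpha$ and for $\beta$ beyond $e$, the value (A4) exceeds (A3) by at least one, whenever (A3) is assigned. The total weight thus increases by at least

$$\Big(1-\frac1b\Big)\sum_i\frac{a(g_i)}{d^2}\ge\frac{ya_-}{2d^2}.$$

Applying the Claim in each case and averaging over $\Gamma$ gives the factor $\Psi(y)$. This proves Lemma 3.

### Appendix A.4. Proof of Lemma 4

Let $e$ be a half-edge at an ordinary node $x$. Choose a path of length $H(e)+1$ from $v^*$ to $x$ that enters through $e$. After $i$ steps, the path is at distance at most $i$ from the source, so its next delay is at most $p^i$ times the corresponding exponential variable.

Call the last $M$ edges of the path the *segment* of $e$. On $\mathcal E$, the earlier edges have total delay $O(p^{\bar h-M}\log n)$. This is $o(t^*)$ by Lemma 1, since $\bar h-h_0=O(\log\log n)$. Thus, if $\mathcal E$ holds and $x\in U$, then

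$$\sum_{i=0}^{M-1}p^{-i}E_i>(1-2\delta)t^*p^{-H(e)},\tag{A5}$$

where $E_0,E_1,\dots$ are the variables on the segment, read backward from $x$.

The moment generating function of the left side at $1-\delta$ is at most $\prod_{i\ge0}(1-(1-\delta)p^{-i})^{-1}<\infty$. So (A5) has probability at most $C\exp(-(1-3\delta)t^*p^{-H(e)})$. For a scattered tuple, the $dj$ segments are edge-disjoint, because they follow different branches of disjoint trees. The events (A5) are therefore independent, which proves (6).

Now let $k<\sqrt n$. Then $\bar h-h_0=O(1)$, and Lemma 1 gives $t^*p^{-\bar h}\ge c\log n$. For (i), apply the same moment bound to all edges of a shortest path from $v^*$ to $x$, whose length is at most $\bar h$.

For (ii), note that $x'$ has $d-1\ge2$ half-edges leading away from $x$ in the tree $B(x,4M)$. The segments of $x$ use at most one of them. Choose another, $e'$. Its segment is disjoint from those of $x$, and $H(e')<\bar h$. The event (A5) for $e'$ therefore contributes the additional factor $Cn^{-c}$. This proves Lemma 4.

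### Appendix A.5. Proof of Lemma 5

Multiply (8), with $j=1$, by $\sum_e\rho(h_e)$ and sum over $(h_e)$. For small $\delta$, we obtain

$$\mathbb E\big[w(X_i);\ \mathcal G,\ \mathcal E,\ X_i\text{ ordinary}\big]\le Ce^{3\delta\Lambda-c\Lambda}\to0.$$

By Markov's inequality, the ordinary witnesses have total defect at most $\delta m$ w.h.p. It remains to show that $X$ is scattered.

Suppose first that $k\ge\sqrt n$. On $\mathcal G$, only $n^{o(1)}$ nodes are not ordinary, and every ball of radius $2M$ has $n^{o(1)}$ nodes. The sample therefore fails to be scattered with probability at most $m^2n^{o(1)}/(k-1)\to0$.

Suppose next that $k<\sqrt n$. By Lemma 4(i) and a union bound over at most $b^{9M}$ nodes, w.h.p. all nodes of $U$ are ordinary. Repeat the derivation of (8) with $j=1$, using Lemma 4(ii) in place of (6) and summing over the $n^{o(1)}$ choices of $x'$. On $\mathcal G\cap\mathcal E$, the probability that $X_i$ is ordinary and has another ordinary node of $U$ within distance $2M$ is then at most

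$$n^{-c+o(1)}e^{3\delta\Lambda}\le n^{-c+3\delta+o(1)}.$$

For small $\delta$, this tends to zero even after summing over $i\le m$. This proves Lemma 5.
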